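\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ep}{{\mathcal{E}^\perp}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\bg}{\bar g}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Bounding the Equivariance Boost of Weight Averaging\\ by Counting Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation makes a neural network approximately equivariant, and
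stochastic weight averaging (SWA) can reduce the remaining error. Huang, Flinth
and Gerken compared this equivariance boost with the performance boost of SWA.
Their lower bound on the ratio of the two rests on an infinite-width recursion
for the neural tangent kernel of an equivariant network, written in a basis of
irreducible representations. We give a short proof of the bound that replaces
this analysis by a count of orbits of neurons and a sign flip. The proof works
under the modelling assumptions of the original derivation, improves the
constant, and needs no condition on the multiplicities or types of the
irreducible representations. We also show that one of the modelling assumptions,
the evaluation of Hessian traces by kernels at initialization, cannot be removed:
for the exact Hessian at an equivariant minimizer, the bound can fail at every
width.
\end{abstract}

\section{Introduction}
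A symmetry of a learning task can be built into the layers of a network, or it
can be learned from augmented data. The second route works for any architecture
but gives only approximate equivariance. Averaging over independently trained
networks removes the error in the limit of large
ensembles~\cite{GK,NF}. Stochastic weight averaging (SWA)~\cite{SWA} is a cheaper
alternative, since it averages along a single training run.

Huang, Flinth and Gerken~\cite{HFG} quantify the effect of SWA by two numbers.
After averaging for time $T$, the expected loss has dropped by a factor $R(T)$
and its non-equivariant part by a factor $R_\Ep(T)$. Their main theorem
\cite[Section~4.6]{HFG} concerns wide ReLU classifiers with $L$ hidden layers and
a finite symmetry group $G$. It states that
\begin{equation}\label{eq:hfg}
 \lim_{T\to\infty}\frac{R_\Ep(T)}{R(T)}\ \ge\
 \frac{r|G|}{r|G|-1}
 \Big(1-\prod_{l=1}^L\max_\lambda\frac{m^l_\lambda}{d_\lambda n_l}\Big).
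\end{equation}
Here $n_l$ is the base width of layer $l$, the irreducible representation (irrep)
$\lambda$ has dimension $d_\lambda$ and multiplicity $m^l_\lambda$ in that layer,
and $r\ge1$ bounds the ratios of multiplicities in consecutive layers.

The longest part of their proof compares the neural tangent kernel (NTK) of the
network with that of its equivariant subnetwork. It passes to an irrep-adapted
basis, parametrizes the weights by Schur's lemma, derives coupled recursions for
the blocks of two limiting kernels, and bounds their traces by induction. We avoid
all four steps. An orthogonal matrix that commutes with ReLU is a permutation, so
the group simply permutes the hidden neurons. It is then enough to follow the mean
squared length of one vector through the network.

Our contributions are the following.
\begin{itemize}
\item We compare the two kernels directly at every finite width
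(Lemma~\ref{lem:kernel}). Each hidden layer contributes its number of orbits
divided by its number of neurons.
\item We deduce \eqref{eq:hfg} with the best value $r=1$ for all multiplicities
and all types of irreps (Theorem~\ref{thm:main}). The two other ingredients also
become shorter: the dimension estimate is an orbit count, and the long-time limit
comes from integrating the equation of motion once.
\item We make explicit how width enters the theorem. As in~\cite{HFG}, two Hessian
traces are evaluated through the two kernels at initialization, see
\eqref{eq:wide}. This is an assumption of the model. If it is dropped and
\eqref{eq:hfg} is read as a claim about the exact Hessian of a wide network, the
claim is false (Proposition~\ref{prop:example}).
\end{itemize}

\section{Related Work}
\textbf{Equivariance and data augmentation.}
The model, the ratios $R$ and $R_\Ep$, and the plan of splitting their quotient
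into a ratio of dimensions and a ratio of traces are due to~\cite{HFG}. That paper
builds on the analysis of the equivariant parameter subspace in~\cite{NOF}, and it
contains the only earlier proof of \eqref{eq:hfg} that we know. The link between
pointwise activations and permutation representations goes back to Wood and
Shawe-Taylor~\cite{WS}; see also~\cite{BK,PDLS,GTW}. Describing equivariant layers
by weights shared along orbits is standard as well~\cite{RSP}. We include the
short proofs of what we use.

\textbf{Weight averaging.}
The asymptotics of averaged iterates are classical~\cite{PJ}, and the
Ornstein--Uhlenbeck model of stochastic gradient descent is developed
in~\cite{MHB}. The integration in Lemma~\ref{lem:ou} is a known device, found for
example in \cite[Section~3.2]{LLKC}. It replaces the computation in~\cite{HFG},
which treats large and small eigenvalues separately.

\textbf{Neural tangent kernel.}
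The NTK was introduced in~\cite{JGH} and computed for group convolutional networks
in~\cite{MKG}. He et al.~\cite{He} use the symmetry of the weights to show that
ReLU halves second moments. Hanin and Nica~\cite{HN} compute the exact mean of the
diagonal NTK of an unconstrained ReLU network by a sum over paths, so the equality
in Lemma~\ref{lem:kernel} is known. Our point is that the symmetry argument
survives weight sharing when a whole layer is flipped at once, and that the
sharing is then accounted for by an orbit count.

\section{Problem Setting}\label{sec:setting}
This section recalls the setting in which \eqref{eq:hfg} is derived
in~\cite{HFG}.

\textbf{Dataset and network.}
A finite group $G$ acts on the input space $\Rb^{n_0}$ by an orthogonal
representation $\rho_0$, and trivially on the $n_Y\ge2$ class labels. The data
distribution is $G$-invariant. Its input marginal $\mu_X$ has compact support and
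is not concentrated at $0$. Fix base widths $n_1,\dots,n_L$. We take $L\ge2$, as
the dimension count in \cite[Section~4.5]{HFG} does. The widths of the network are
$w_0=n_0$, $w_l=Nn_l$ for $1\le l\le L$, and $w_{L+1}=n_Y$. With $\sigma$ the
entrywise ReLU, set
\[
 z^0=x,\qquad h^l=w_l^{-1/2}\,W^lz^l,\qquad z^{l+1}=\sigma(h^l),\qquad
 \N_\theta(x)=h^L .
\]
The parameter $\theta=(W^0,\dots,W^L)$ ranges over
$\Hc=\bigoplus_{l=0}^L\Rb^{w_{l+1}\times w_l}$. We write $J_\theta(x)$ for the
Jacobian of $\N_\theta(x)$ in $\theta$, with the usual convention $\sigma'(0)=0$.

\textbf{Group action on the parameter space.}
Each base space $\Rb^{n_l}$, $1\le l\le L$, carries an orthogonal representation
that commutes with $\sigma$. The representation $\rho_l$ on $\Rb^{w_l}$ is the sum
of $N$ copies of it, and $\rho_{L+1}$ is trivial. An element $g$ acts on $\Hc$ by
the orthogonal map $\bg:(W^l)_l\mapsto(\rho_{l+1}(g)W^l\rho_l(g)^\top)_l$, so that
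\begin{equation}\label{eq:action}
 \N_{\bg\theta}(\rho_0(g)x)=\N_\theta(x).
\end{equation}
The fixed space of this action is the space $\E$ of equivariant parameters. The
orthogonal projection onto it is $P=|G|^{-1}\sum_g\bg$, which acts on each layer
separately. We assume $\Ep\neq\{0\}$, so that $R_\Ep$ below is defined.

\textbf{Stochastic weight averaging.}
Let $H$ be the Hessian of the loss at a minimizer $\theta_*\in\E$. The loss is
$G$-invariant by \eqref{eq:action}, so $H$ commutes with every $\bg$ and hence
with $P$. It therefore splits into blocks $H_\E$ and $H_\Ep$. In the model
of~\cite{HFG} for a well-trained network, $H$ is taken to be positive definite,
the loss is replaced by its quadratic part, and the gradient noise has covariance
$H$. The displacement $\theta_t$ from $\theta_*$ then obeys
\begin{equation}\label{eq:ou}
 d\theta_t=-H\theta_t\,dt+H^{1/2}\,dB_t ,
\end{equation}
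where $B$ is a standard Brownian motion and $\theta_0$ is given. Put
$\bar\theta_T=T^{-1}\int_0^T\theta_t\,dt$,
$\Ls(\theta)=\frac12\theta^\top H\theta$ and
$\Ls_\Ep(\theta)=\Ls(\theta-P\theta)$. The performance boost and the equivariance
boost are
\[
 R(T)=\frac{\Eb\,\Ls(\theta_T)}{\Eb\,\Ls(\bar\theta_T)},\qquad
 R_\Ep(T)=\frac{\Eb\,\Ls_\Ep(\theta_T)}{\Eb\,\Ls_\Ep(\bar\theta_T)} .
\]

\textbf{The NTK limit.}
The loss is the cross entropy with smoothed labels $p(x)$, which are probability
vectors with positive entries. Let $\Lambda=\diag(p)-pp^\top$; it is positive
semidefinite and nonzero. If $\theta_*$ fits the labels, the gradient of the loss
in the logits vanishes and its Hessian in the logits is $\Lambda$. With
$J=J_{\theta_*}$, the chain rule gives
\begin{equation}\label{eq:gn}
 H=\int J^\top\Lambda J\,d\mu_X,\quad
 \Tr H=\int\Tr(\Lambda JJ^\top)\,d\mu_X,\quad
 \Tr H_\E=\int\Tr(\Lambda JPJ^\top)\,d\mu_X .
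\end{equation}
The matrices $JJ^\top$ and $JPJ^\top$ are the diagonal tangent kernels of the
network $\theta\mapsto\N_\theta$ and of its equivariant subnetwork
$\theta\mapsto\N_{P\theta}$. For wide networks,
\cite[Sections~4.5.1 and~4.5.2]{HFG} evaluates each of them at initialization,
where $\theta$ is a standard Gaussian vector in $\Hc$. Accordingly, let
\[
 K(x)=\Eb\big[J_\theta(x)J_\theta(x)^\top\big],\qquad
 K_\E(x)=\Eb\big[J_{P\theta}(x)\,P\,J_{P\theta}(x)^\top\big].
\]
The wide-network assumption is that, as $N\to\infty$,
\begin{equation}\label{eq:wide}
 \Tr H=\int\Tr(\Lambda K)\,d\mu_X+o(1),\qquad
 \Tr H_\E=\int\Tr(\Lambda K_\E)\,d\mu_X+o(1).
\end{equation}
One may also use the deterministic infinite-width limits of the kernels in place
of their means, see Remark~\ref{rem:limit}.

\section{Theoretical Results}
We treat the long-time limit, the ratio of dimensions and the ratio of traces in
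turn.

\subsection{The long-time limit}
\begin{lemma}\label{lem:ou}
If $H\ne0$ is positive semidefinite, then $R(T)/T\to\Tr H/(2\rank H)$ as
$T\to\infty$. If moreover $H$ commutes with $P$ and $H_\Ep\ne0$, then
\begin{equation}\label{eq:limit}
 \lim_{T\to\infty}\frac{R_\Ep(T)}{R(T)}
 =\frac{\rank H}{\rank H_\Ep}\Big(1-\frac{\Tr H_\E}{\Tr H}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The loss sees only the component in the range of $H$, so we may assume that $H$ is
invertible. The vector $\theta_T$ has mean $e^{-TH}\theta_0$ and covariance
$\frac12(I-e^{-2TH})$. It is thus bounded in mean square, and
$\Eb\,\Ls(\theta_T)\to\frac14\Tr H$. Integrating \eqref{eq:ou} over $[0,T]$ gives
\[
 \sqrt T\,H^{1/2}\bar\theta_T
 =\frac{B_T}{\sqrt T}+\frac{H^{-1/2}(\theta_0-\theta_T)}{\sqrt T}.
\]
The first term has mean squared norm $\rank H$, and the second tends to $0$ in
mean square. Hence $T\,\Eb\,\Ls(\bar\theta_T)\to\frac12\rank H$, which proves the
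first claim. The component of $\theta_t$ in $\Ep$ solves \eqref{eq:ou} with
$H_\Ep$ in place of $H$. Apply the first claim to it and divide.
\end{proof}

\subsection{Orbits of neurons and weights}
\begin{lemma}\label{lem:orbits}
For $1\le l\le L$, every $\rho_l(g)$ is a permutation matrix. Moreover,
\[
 \frac{\dim\E}{\dim\Hc}\ge\frac1{|G|}\Big(1-\frac{n_0}{Nn_2}\Big).
\]
\end{lemma}
\begin{proof}
The columns $\rho_l(g)e_i=\rho_l(g)\sigma(e_i)=\sigma(\rho_l(g)e_i)$ are
nonnegative and orthonormal. Their supports are therefore disjoint, and since the
matrix is square, each column is a standard basis vector. It follows that $G$
permutes the $\dim\Hc-w_0w_1$ entries of $W^1,\dots,W^L$. Each orbit has at most
$|G|$ elements, and the indicators of the orbits are linearly independent elements
of $\E$. So $\dim\E\ge(\dim\Hc-w_0w_1)/|G|$. Now use $\dim\Hc\ge w_1w_2$.
\end{proof}

We can now define
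\[
 \beta_l=\frac{\text{number of $G$-orbits on the neurons }\{1,\dots,w_l\}}{w_l},
 \qquad \beta=\beta_1\cdots\beta_L\le1 .
\]
These numbers do not depend on $N$. A vector is invariant exactly when it is
constant on orbits, so the number of orbits is the multiplicity of the trivial
irrep. That irrep has dimension one, whence
\begin{equation}\label{eq:triv}
 \beta_l=\frac{m^l_{\mathrm{triv}}}{n_l}
 \le\max_\lambda\frac{m^l_\lambda}{d_\lambda n_l}.
\end{equation}

\subsection{The NTK of the equivariant subnetwork}
\begin{lemma}\label{lem:kernel}
Let $\kappa(x)=(L+1)2^{-L}\|x\|^2/n_0$. For every $N$ and every $x$,
\[
 K_\E(x)\preceq\beta\,\kappa(x)I,\qquad K(x)=\kappa(x)I .
\]
\end{lemma}
\begin{proof}
Write $P\theta=(A^0,\dots,A^L)$. These are independent centred Gaussian matrices.

\emph{One layer.} For fixed vectors $a$ and $v$ we have
$a^\top A^lv=\langle W^l,P(av^\top)\rangle$, so
\begin{equation}\label{eq:var}
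 \Eb(a^\top A^lv)^2=\langle av^\top,P(av^\top)\rangle
 =\frac1{|G|}\sum_{g\in G}\langle a,\rho_{l+1}(g)a\rangle\langle v,\rho_l(g)v\rangle
 \le\|a\|^2\|v\|^2 .
\end{equation}
If $l<L$ and $a=e_i$, only the elements $g$ that fix neuron $i$ contribute. The
average is then at most $\|v\|^2/|Gi|$, where $Gi$ is the orbit of $i$. Since
$\sum_i1/|Gi|$ is the number of orbits,
\begin{equation}\label{eq:layer}
 \Eb\|A^lv\|^2\le\beta_{l+1}w_{l+1}\|v\|^2\qquad(l<L).
\end{equation}

\emph{The whole network.} Let $(Z^0,\dots,Z^L)$ be an independent copy of
$P\theta$. Let $\delta_k$ be the derivative of the output at $P\theta$ when layer
$k$ alone is varied in the direction $Z^k$. The covariance of $Z^k$ is the $k$-th
block of $P$, so
\begin{equation}\label{eq:sum}
 a^\top K_\E(x)a=\sum_{k=0}^L\Eb(a^\top\delta_k)^2 .
\end{equation}
Fix $k$, and put $M^k=Z^k$ and $M^l=A^l$ for $l\ne k$. Let
$D^l=\diag(\mathbf 1\{h^l_i>0\})$, where $h^l$ are the preactivations at
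$P\theta$. By the chain rule,
\[
 v^0=x,\qquad v^{l+1}=D^lM^lv^l\quad(l<L),\qquad
 \delta_k=(w_0\cdots w_L)^{-1/2}M^Lv^L .
\]
Take $l<L$ and condition on $(A^j,Z^j)_{j<l}$, which fixes $z^l$ and $v^l$.
Replacing $(A^l,Z^l)$ by $(-A^l,-Z^l)$ preserves its law, changes the sign of
$h^l_i$ and leaves $(M^lv^l)_i^2$ unchanged. The events $h_i^l>0$ and $h_i^l<0$
therefore contribute equally to the mean of $(M^lv^l)_i^2$. Together with
\eqref{eq:layer}, this gives
\begin{equation}\label{eq:half}
 \Eb\|v^{l+1}\|^2\le\tfrac12\,\Eb\|M^lv^l\|^2
 \le\tfrac12\,\beta_{l+1}w_{l+1}\,\Eb\|v^l\|^2 .
\end{equation}
Iterate \eqref{eq:half} and apply \eqref{eq:var} to $M^L$, which is independent of
$v^L$. The hidden widths cancel, leaving
$\Eb(a^\top\delta_k)^2\le\beta\,2^{-L}\|a\|^2\|x\|^2/n_0$. By \eqref{eq:sum}, this
is the bound on $K_\E$.

\emph{The unconstrained network.} This is the case of the trivial group, where
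$\beta=1$ and \eqref{eq:var} and \eqref{eq:layer} are equalities. So is
\eqref{eq:half}, because the event $h^l_i=0$ contributes nothing. Indeed, if
$z^l\ne0$, then $h^l_i$ is conditionally a nondegenerate Gaussian. If $z^l=0$, then
$D^{l-1}=0$ (or $x=0$ when $l=0$), and so $v^l=0$.
\end{proof}

\subsection{Main theoretical result}
We collect the assumptions from Section~\ref{sec:setting}. Each of them is used in
the derivation of \eqref{eq:hfg} in~\cite{HFG}.
\begin{itemize}
\item The group is finite, the task is invariant classification, and the
nonlinearity is an equivariant ReLU.
\item The network is well trained: the dynamics are \eqref{eq:ou}, with $H$
positive definite and commuting with the group action.
\item The network is wide: the traces are given by \eqref{eq:wide}.
\end{itemize}

\begin{theorem}\label{thm:main}
Under these assumptions, for every $r\ge1$,
\[
 \liminf_{N\to\infty}\ \lim_{T\to\infty}\frac{R_\Ep(T)}{R(T)}
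 \ \ge\ \frac{|G|}{|G|-1}\,(1-\beta)
 \ \ge\ \frac{r|G|}{r|G|-1}
 \Big(1-\prod_{l=1}^L\max_\lambda\frac{m^l_\lambda}{d_\lambda n_l}\Big).
\]
The asymptotic ratio exceeds one if $\beta<1/|G|$, and in particular if
$\prod_l\max_\lambda m^l_\lambda/(d_\lambda n_l)<1/(r|G|)$.
\end{theorem}
\begin{proof}
The number $\tau=\int\kappa\Tr\Lambda\,d\mu_X$ is positive and independent of $N$.
As $\Lambda\succeq0$, Lemma~\ref{lem:kernel} and \eqref{eq:wide} give
$\Tr H=\tau+o(1)$ and $\Tr H_\E\le\beta\tau+o(1)$. As $H$ is positive definite,
Lemma~\ref{lem:orbits} gives
\[
 \frac{\rank H}{\rank H_\Ep}=\frac{\dim\Hc}{\dim\Hc-\dim\E}
 \ge\frac{|G|}{|G|-1+n_0/(Nn_2)} .
\]
Substituting both estimates into \eqref{eq:limit} proves the first inequality. The
second follows from $1-\beta\ge0$, the fact that $s/(s-1)$ decreases for $s>1$,
and \eqref{eq:triv}. Finally, the middle expression exceeds one exactly when
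$\beta<1/|G|$.
\end{proof}

\begin{remark}
Only the trivial irrep entered the proof, so the other irreps may be of real,
complex or quaternionic type. For non-real types, \cite{HFG} states without proof
a version of \eqref{eq:hfg} in which $m^l_\lambda$ is multiplied by a factor
$e_\lambda\in\{1,2,4\}$. That version also follows from Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}\label{rem:limit}
Suppose that $K$ and $K_\E$ in \eqref{eq:wide} are instead taken to be the
deterministic limits in probability of the random kernels. Both conclusions of
Lemma~\ref{lem:kernel}, and hence the theorem, still hold. The upper bound passes
to the limit by Fatou's lemma, applied to the nonnegative variables
$a^\top J_{P\theta}PJ_{P\theta}^\top a$. The unconstrained limit is
$\mathsf K^{L}I$, where on the diagonal the standard recursion~\cite{JGH} reads
$\mathsf K^0=\Sigma^0=\|x\|^2/n_0$, $\Sigma^{l+1}=\Sigma^l/2$ and
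$\mathsf K^{l+1}=\mathsf K^l/2+\Sigma^{l+1}$. Its solution is
$\mathsf K^L=\kappa(x)$.
\end{remark}

\subsection{The role of the wide-network assumption}
The proof is now complete, and this subsection concerns only the interpretation of
the theorem. In \eqref{eq:gn} both traces are taken at one point $\theta_*$,
whereas \eqref{eq:wide} takes one at $\theta$ and the other at $P\theta$. These two
parameters have different scales. For regular hidden representations, $P$ divides
the variance of every weight by $|G|$. The kernel is homogeneous of degree $2L$ in
the weights, so this change of scale alone accounts for a factor
$|G|^{-L}=\beta$. The following example shows that large width does not by itself
imply \eqref{eq:wide} or \eqref{eq:hfg}.

Let $G=\{1,g\}$ and $L=n_0=n_1=n_2=n_Y=2$. Let $g$ swap the two coordinates of the
input and of each base hidden space. Then $r=1$ is admissible, and the right-hand
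side of \eqref{eq:hfg} is $3/2$. Let $\mu_X$ be uniform on $x_1=(1,0)$ and
$x_2=(0,1)$, both with smoothed label $p=(p_1,p_2)$, where $p_1>p_2>0$.

\begin{proposition}\label{prop:example}
For every $N$ there is a $\theta_*\in\E$ that fits these labels exactly and has no
vanishing hidden preactivation on the data. For every such $\theta_*$, the process
\eqref{eq:ou} with the exact Hessian $H$ satisfies
$\lim_{T\to\infty}R_\Ep(T)/R(T)\le1$. The same holds if $H$ is replaced by the
positive definite matrix $H+\varepsilon I$, for any $\varepsilon>0$.
\end{proposition}
\begin{proof}
Let $f_\theta$ be the first logit minus the second. An exact fit means
$f_\theta(x_i)=\log(p_1/p_2)>0$ for $i=1,2$. To obtain one, set all entries of
$W^0$ and $W^1$ to $1$, the second row of $W^2$ to $0$, and its first row to a
suitable positive constant.

Given any $\theta_*$ as in the statement, let
$u_i=\nabla_\theta f_{\theta}(x_i)|_{\theta_*}$ and $u_\pm=u_1\pm u_2$. By
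\eqref{eq:action}, $\bg$ exchanges $u_1$ and $u_2$, so $u_+\in\E$ and
$u_-\in\Ep$. By \eqref{eq:gn},
\[
 H=\tfrac12p_1p_2\,(u_1u_1^\top+u_2u_2^\top)
  =\tfrac14p_1p_2\,(u_+u_+^\top+u_-u_-^\top).
\]
The $W^0$-block of $u_i$ is supported on column $i$. It is nonzero, because $f$ is
positively homogeneous of degree one in $W^0$ and $f_{\theta_*}(x_i)\ne0$. Hence
$u_\pm\ne0$, so $\rank H=2$ and $\rank H_\Ep=1$. Up to positive constants, the
remaining partial derivatives of $f$ are
\[
 (W^2_{1j}-W^2_{2j})\,\mathbf 1\{h^1_j>0\}\,z^1_k\quad\text{for }W^1_{jk},\qquad
 z^2_j\quad\text{for }W^2_{1j},\qquad -z^2_j\quad\text{for }W^2_{2j}.
\]
Since $z^1$ and $z^2$ are nonnegative, none of these has opposite signs at $x_1$
and $x_2$. Thus $\langle u_1,u_2\rangle\ge0$, so $\|u_+\|\ge\|u_-\|$ and
$\Tr H_\E\ge\frac12\Tr H$. By \eqref{eq:limit}, the limit is at most
$2\cdot\frac12=1$.

Finally, $\bg$ permutes the weights without fixing any, so $\dim\E=\dim\Ep$. After
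adding $\varepsilon I$, the ratio of ranks is therefore still $2$, and $\E$ still
carries at least half of the trace.
\end{proof}

\section{Conclusion}
We proved the bound of Huang, Flinth and Gerken, with $r=1$ and for irreps of any
type, from three elementary facts. A time average of the Ornstein--Uhlenbeck
process is a rescaled Brownian motion up to a negligible term. An equivariant ReLU
forces the group to permute the neurons. Flipping the sign of a layer shows that
ReLU keeps at most half of a second moment, even when weights are shared.

The bound is a statement about the model in which the Hessian traces are given by
\eqref{eq:wide}, and Proposition~\ref{prop:example} shows that it does not extend
to exact Hessians in general. That example concerns the limit $T\to\infty$ for one
particular task, so it does not conflict with the gains measured in~\cite{HFG}.
We leave open which conditions on the data and the averaging time guarantee
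$R_\Ep(T)>R(T)$ for the exact Hessian.

\begin{thebibliography}{99}\footnotesize
\bibitem{GK} J.~E. Gerken and P.~Kessel. Emergent equivariance in deep ensembles.
arXiv:2403.03103, 2024.
\bibitem{NF} O.~Nordenfors and A.~Flinth. Ensembles provably learn equivariance
through data augmentation. arXiv:2410.01452, 2024.
\bibitem{SWA} P.~Izmailov, D.~Podoprikhin, T.~Garipov, D.~Vetrov and A.~G. Wilson.
Averaging weights leads to wider optima and better generalization. \emph{UAI},
2018.
\bibitem{HFG} L.~Huang, A.~Flinth and J.~E. Gerken. Boosting data augmentation with
stochastic weight averaging. arXiv:2608.14373, 2026.
\bibitem{NOF} O.~Nordenfors, F.~Ohlsson and A.~Flinth. Optimization dynamics of
equivariant and augmented neural networks. arXiv:2303.13458, 2023.
\bibitem{WS} J.~Wood and J.~Shawe-Taylor. Representation theory and invariant
neural networks. \emph{Discrete Applied Mathematics} 69, 1996.
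\bibitem{BK} G.~B\"okman and F.~Kahl. Investigating how ReLU-networks encode
symmetries. arXiv:2305.17017, 2023.
\bibitem{PDLS} M.~Pacini, X.~Dong, B.~Lepri and G.~Santin. A characterization
theorem for equivariant networks with point-wise activations. arXiv:2401.09235,
2024.
\bibitem{GTW} J.~Gibson, D.~Tubbenhauer and G.~Williamson. Equivariant neural
networks and piecewise linear representation theory. arXiv:2408.00949, 2024.
\bibitem{RSP} S.~Ravanbakhsh, J.~Schneider and B.~P\'oczos. Equivariance through
parameter-sharing. \emph{ICML}, 2017.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM Journal on Control and Optimization} 30,
1992.
\bibitem{MHB} S.~Mandt, M.~D. Hoffman and D.~M. Blei. Stochastic gradient descent
as approximate Bayesian inference. arXiv:1704.04289, 2017.
\bibitem{LLKC} T.~Li, L.~Liu, A.~Kyrillidis and C.~Caramanis. Statistical inference
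using SGD. arXiv:1705.07477, 2017.
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel:
convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{MKG} P.~Misof, P.~Kessel and J.~E. Gerken. Equivariant neural tangent
kernels. arXiv:2406.06504, 2024.
\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers:
surpassing human-level performance on ImageNet classification. \emph{ICCV}, 2015.
\bibitem{HN} B.~Hanin and M.~Nica. Finite depth and width corrections to the neural
tangent kernel. arXiv:1909.05989, 2019.
\end{thebibliography}

\end{document}
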